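# Attention-First Training of Multi-Head Transformers: The Tail of the Initialization Sets the Number of Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

The occurrence language consists of the words over a $d$-letter alphabet that contain an unknown target symbol. Han and Ghoshdastidar (2026) showed that a one-head transformer fails on some target if it takes one gradient step on its attention and then trains its output layer. They asked how many heads remove this failure. We answer the question. For Gaussian initial output weights, the threshold is
$$H_2(d)=\frac{d^{1/4}(4\pi\ln d)^{3/8}}{2\,\Gamma(5/4)}.$$
With $xH_2(d)$ heads, the probability of learning a given target tends to $1-e^{-x}$. With $o(H_2(d))$ heads, the risk stays above a constant with high probability, for every step size and every output layer, whatever its norm. Other tails produce every exponent in $(0,1/2)$. In contrast, a uniform initialization needs only a constant number of heads, and a designed initialization needs exactly two. If only the attention is optimized, two heads reach risk of order $d^{-2}$, and no number of heads improves this order.

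## 1 Introduction

*Can width make up for training the layers in the wrong order? If so, how much width does it take?*

In shallow feedforward networks, one gradient step on the first layer often produces features on which a linear readout succeeds (Daniely and Malach, 2020; Ba et al., 2022; Shi et al., 2023). Han and Ghoshdastidar (2026) found that the analogous plan for attention fails on a very simple task. A single head learns to detect a symbol if the output layer is updated first, but not if the attention is. Their multi-head experiments suggest that the order matters less in wider models, because some head may favor the target by chance. They leave open the number of heads needed for attention-first or attention-only training.

**Contributions.** We work with their model, data distribution and loss.

*A lower bound for many heads with unrestricted output weights.* After one attention step from a random initialization, the risk can be made arbitrarily small exactly when some head ranks the target first (Theorem 1). This holds for up to $d^{1/2-\delta}$ heads and for all step sizes at once. The difficulty is that large output weights can cancel across heads. For other attention weights, such cancellation solves the task even though every head ranks the target last (Proposition 1).

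*A sharp threshold.* For initial weights with density proportional to $\exp(-|x|^\kappa/\kappa)$, $\kappa>1$, the threshold is $d^{2^{-\kappa}}$ times an explicit logarithmic factor. We find its leading constant and the limiting probability of success (Theorem 2). Learning all $d$ targets from one initialization costs a further factor of $\ln d$ (Corollary 1).

*Initializations that need few heads.* Replacing Gaussian weights by uniform ones reduces the requirement to a constant (Proposition 2). Two opposite heads learn every target (Proposition 3). The same two heads are optimal, up to a constant factor in the risk, for attention-only training (Proposition 4).

**Relation to prior work.** The closest results are Theorem 1 and Proposition 4 of Han and Ghoshdastidar (2026). The first treats one head. The second treats $O(\sqrt d)$ heads, but it needs a bound on the output norm and attention that does not depend on the target. Neither condition holds here. The idea that a lucky head explains success is theirs, and is related to the lottery ticket hypothesis of Frankle and Carbin (2019). We compute how rare such a head is and prove that nothing can replace it. Sagitova et al. (2026) study how heads specialize during training in a different, single-location model.

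Rajaraman et al. (2026) and Hsu and Xu (2026) prove head lower bounds without norm restrictions by viewing each head as a ratio of linear functions. We use the same representation. Their bounds concern functions, such as parity, that few heads cannot express. One head already expresses our language, so our bound must use the weights that training produces. Also, the alternating sums of Rajaraman et al. have order larger than the number of heads, whereas ours have bounded order for polynomially many heads.

Our proof separates the heads from one another, which is also a goal of work on learning attention from queries (Bhattamishra et al., 2026; Kim and Kim, 2026). Kim and Kim show that parameter recovery is not uniformly stable even for two heads. For small step sizes we borrow the idea of separating units through a third-derivative tensor, used for feedforward networks by Janzamin et al. (2015).

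## 2 Problem Formulation

**Occurrence language and training data.** Let $d\ge3$ and $p=1/(d-1)$. A random word $w$ has length $m\ge1$ with probability $p(1-p)^{m-1}$, and its letters are independent and uniform on $[d]$. For a target $s\in[d]$, the label $\chi_s(w)$ is $1$ if $s$ occurs in $w$ and $-1$ otherwise. The two labels are equally likely.

**Shallow transformer architecture.** Let $n_i(w)$ count the occurrences of $i$ in $w$. A model with $H$ heads has attention weights $\mathcal A=(\alpha_{hi})$ and output weights $\mathcal B=(\beta_{hi})$, for $h\in[H]$ and $i\in[d]$. With $a_{hi}=e^{\alpha_{hi}}$, it computes
$$f(w)=\sum_{h=1}^H F_h(w)-1,\qquad F_h(w)=\frac{\sum_i n_i(w)a_{hi}\beta_{hi}}{D_h(w)},\qquad D_h(w)=\sum_i n_i(w)a_{hi}.$$
Its risk is $\mathcal L_s(\mathcal A,\mathcal B)=\frac12\mathbb E\,(f(w)-\chi_s(w))^2$.

**Training.** Attention-first training starts from uniform attention and output weights $\tilde{\mathcal B}$. It takes the step $\mathcal A'=-\eta\nabla_{\mathcal A}\mathcal L_s(0,\tilde{\mathcal B})$ and then trains the output layer. The best risk available to this plan is
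$$\mathcal R_s=\inf_{\eta>0}\ \inf_{\mathcal B}\ \mathcal L_s(\mathcal A',\mathcal B).$$
The inner problem is a convex quadratic whose Hessian has norm at most $H$, so gradient descent with step size $1/H$ converges to its minimum.

Define the rank of the target in head $h$ by
$$r_h(s)=\#\{i\ne s:\alpha'_{hi}\ge\alpha'_{hs}\}.$$
It does not depend on $\eta$. We say that $s$ *leads* head $h$ if $r_h(s)=0$.

Suppose $s$ leads a head by a logit gap $\Delta$. As in Proposition 1 of Han and Ghoshdastidar, give that head output weights $2\mathbf e_s$ and all other heads zero. Negative words incur no loss. On a positive word of length $m$, the attention not placed on $s$ is at most $\min(1,me^{-\Delta})$. Hence
$$\inf_{\mathcal B}\mathcal L_s(\mathcal A',\mathcal B)\le 2de^{-\Delta}.\tag{1}$$
The gap is proportional to $\eta$, so $\mathcal R_s=0$ whenever $s$ leads some head.

**Initialization.** A random initialization is $\tilde\beta_{hi}=\sigma Z_{hi}$ with i.i.d. $Z_{hi}$ and any scale $0<\sigma\le H^{-1/2}$. Unless stated otherwise, $Z_{hi}$ has density $c_\kappa\exp(-|x|^\kappa/\kappa)$ for a fixed $\kappa>1$. The Gaussian case is $\kappa=2$. All limits are as $d\to\infty$.

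## 3 Failure of Attention-First Training without a Leading Head

We first describe the attention step.

**Lemma 1 (The attention step doubles the target's initial weight).** *Let $H\le d$, $\xi=(\ln d)^5/\sqrt d$ and $\tau=\eta\sigma/d$, and write $\alpha'_{hi}=\tau X_{hi}$. With probability $1-o(1)$, for all targets $s$ and heads $h$,*
$$|X_{hs}-2Z_{hs}|\le\xi,\qquad |X_{hi}-Z_{hi}|\le\xi\quad(i\ne s).$$
*The same holds if the $Z_{hi}$ are uniform on $[-1,1]$.*

The model initially predicts about $-1$, so the gradient comes from the positive words. All occurrences of the target lie in such words, but only about half the occurrences of any other symbol do. To lead a head, the target therefore needs about half the largest of the other $d-1$ weights.

It is tempting to argue that a target receiving little attention cannot be detected. Without a norm constraint, this is false.

**Proposition 1 (Heads that rank the target last can still detect it).** *For every $s$ and $H$ there are attention weights, arbitrarily close to zero, such that $s$ has the strictly smallest logit in every head and $\inf_{\mathcal B}\mathcal L_s(\mathcal A,\mathcal B)\le 2d/H^2$.*

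Our main lower bound shows that independently initialized heads cannot cooperate in this way.

**Theorem 1 (Random heads cannot replace a leading head).** *Fix $\kappa>1$ and $\delta\in(0,1/2)$. There is $c>0$ such that, for $H\le d^{1/2-\delta}$, the following holds with probability $1-o(1)$. Every target $s$ that leads no head satisfies*
$$\mathcal R_s\ \ge\ c\Big(1+\sum_{h=1}^H\frac1{r_h(s)}\Big)^{-2},$$
*that is, no step size and no output layer achieve a smaller risk.*

The proof takes a finite difference of high but bounded order in the number of copies of $s$. At a negative word, this difference has absolute value $2$ for the label. We bound it for the model in terms of the model's errors on nearby words. This requires isolating each head. For a small step, the heads are close to polynomials, and their cubic terms separate them. For a large step, repeatedly inserting the favorite symbol of one head suppresses all the others. All proofs are in Appendix A.

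## 4 Learning with Enough Heads

Let $\theta=2^{-\kappa}$ and
$$H_\kappa(d)=\frac{d^{\theta}\,(\kappa\ln d)^{(1-1/\kappa)(1-\theta)}}{2^{\kappa-1}\,c_\kappa^{1-\theta}\,\Gamma(1+\theta)}.$$
For $\kappa=2$ this is the expression in the abstract.

**Theorem 2 (Sharp head threshold).** *There are $c_0,C_0>0$, depending only on $\kappa$, with the following property. If $H/H_\kappa(d)\to x\in[0,\infty)$, then for any given target $s$,*
$$\mathbb P(\mathcal R_s=0)\to1-e^{-x},\qquad \limsup_{d\to\infty}\mathbb P(0<\mathcal R_s<\varepsilon)\le C_0\,x\sqrt\varepsilon\quad(0<\varepsilon\le c_0).$$
*In particular, if $H=o(H_\kappa(d))$, then $\mathcal R_s\ge c_0$ with probability $1-o(1)$. Moreover, for $\varepsilon\in(0,1)$, the step size $\eta=\sigma^{-1}d^{3/2}\ln(2d/\varepsilon)$ gives $\inf_{\mathcal B}\mathcal L_s(\mathcal A',\mathcal B)\le\varepsilon$ with probability at least $1-e^{-x}-o(1)$.*

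Thus a step size fixed in advance has the same limiting success probability as one tuned to the target and the initialization.

Han and Ghoshdastidar state their impossibility results for the worst target. The threshold for that criterion is as follows.

**Corollary 1 (Learning all targets from one initialization).** *Suppose $H/(H_\kappa(d)\ln d)\to y\in(0,\infty)$. If $y>1$, then $\max_s\mathcal R_s=0$ with probability $1-o(1)$. If $y<1$, then $\max_s\mathcal R_s\ge c/(\ln d)^2$ with probability $1-o(1)$, where $c>0$ depends only on $\kappa$.*

**The role of the tail.** The polynomial cost comes from the largest initial weights, and it disappears for a bounded distribution such as the uniform one.

**Proposition 2 (Uniform initialization needs a constant number of heads).** *Let the $Z_{hi}$ be uniform on $[-1,1]$. For fixed $H$, we have $\mathbb P(\mathcal R_s=0)\ge1-(3/4)^H-o(1)$. For $H=\lceil4\ln d\rceil$, we have $\max_s\mathcal R_s=0$ with probability $1-o(1)$.*

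**Designed initialization.** Let $v\in\{\pm1\}^d$ have $\lfloor d/2\rfloor$ positive entries, and take two heads with $\tilde\beta_1=v$ and $\tilde\beta_2=-v$. Opposite pairs of heads also appear in the AND experiment of Han and Ghoshdastidar.

**Proposition 3 (Two heads suffice for attention-first training).** *With this initialization, for every $d\ge3$ and $\varepsilon>0$, all sufficiently large $\eta$ give $\max_s\inf_{\mathcal B}\mathcal L_s(\mathcal A',\mathcal B)\le\varepsilon$.*

For one head and $d\ge9$, their Theorem 1 bounds the same quantity below by an absolute constant, for every initialization and step size. That theorem therefore cannot be extended even to two heads.

**Proposition 4 (Two heads are optimal for attention-only training).** *For every $d\ge3$ and $H\ge2$,*
$$\frac2{d^2}\ \le\ \inf_{\tilde{\mathcal B}}\ \max_s\ \inf_{\mathcal A}\ \mathcal L_s(\mathcal A,\tilde{\mathcal B})\ \le\ \frac{27}{d^2}.$$

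For $H=1$, this quantity is at least an absolute constant by their Proposition 2. Like that result, Proposition 4 concerns the best attention weights and makes no claim about gradient descent on them.

## 5 Discussions

Han and Ghoshdastidar learn the occurrence language with one head by updating the output layer first. We have shown that skipping this update costs $\Theta(d^{1/4}(\ln d)^{3/8})$ heads from a Gaussian initialization, and a constant number from a uniform one of the same variance. The variance of the initialization therefore does not determine the width needed for one-step attention learning, even up to polylogarithmic factors.

**Scope of the lower bound.** As in their impossibility results, we measure squared risk and not classification error. We use population gradients, zero initial attention, and one step size shared by all heads. The results for random initialization are asymptotic, and the constant in Theorem 1 is small and not optimized. The factor $2$ in Lemma 1, and hence the exponent $2^{-\kappa}$, reflects the balanced labels and the bias $-1$ of their model.

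**Several attention steps.** Theorem 1 uses the fact that different heads are nearly independent after one step. Further steps couple the heads through their shared residual. We do not know whether this coupling lowers the threshold.

## A Proofs for the Main Results

### A.1 Notations and Preliminaries

Constants $c,C>0$ may change from line to line. They depend only on $\kappa$ and $\delta$, and never on $\eta$, $\sigma$ or $\mathcal B$. In asymptotic arguments, $d$ is sufficiently large.

Put $\gamma_i=n_i(w)/|w|$ and $\tilde\beta_+=\sum_h\tilde\beta_h$. Differentiating at uniform attention gives
$$\alpha'_{hi}=\eta\,\mathbb E\Big[\big(2\cdot\mathbf 1\{s\in w\}-\tilde\beta_+\cdot\gamma\big)\,\gamma_i\,\big(\tilde\beta_{hi}-\tilde\beta_h\cdot\gamma\big)\Big].\tag{2}$$

For $Y\sim\mathrm{Bin}(m,q)$, the identity $\binom my/\prod_{j=1}^k(y+j)=\binom{m+k}{y+k}/\prod_{j=1}^k(m+j)$ gives
$$\mathbb E\prod_{j=1}^k\frac1{Y+j}\le\frac1{((m+1)q)^k}.\tag{3}$$

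The model and the label depend only on the count vector $n\in\mathbb Z_{\ge0}^d$. We write $|n|=\sum_in_i$ and $\mathrm{err}=f-\chi_s$. Let $z$ be the count vector of a random word conditioned on $z_s=0$ and $d\le|z|\le2d$. This event has probability
$$\tfrac12\big[(1-2/d)^{d-1}-(1-2/d)^{2d}\big]\to\tfrac12(e^{-2}-e^{-4})>\tfrac1{20}.$$
Given $|z|$, the letters are independent and uniform on $[d]\setminus\{s\}$.

**Lemma 2 (The risk controls errors on nearby words).** *For each $k$ there is $C_k$ such that, for every fixed $x\in\mathbb Z^d_{\ge0}$ with $|x|\le k$ and every function $\psi\ge0$,*
$$\mathbb E\big[\psi(z)\,|\mathrm{err}(z+x)|\big]\le C_k\|\psi(z)\|_4\sqrt{\mathcal L_s}.$$

*Proof.* Let $P$ be the unconditioned law of the count vector. For $|n|\ge d$,
$$\frac{P(n+\mathbf e_i)}{P(n)}=\frac{(1-p)(|n|+1)}{d(n_i+1)}\ge\frac1{2(n_i+1)}.$$
Hence $W:=P(z)/P(z+x)\le\prod_i(2(z_i+k))^{x_i}$. Given $|z|$, each $z_i$ is binomial with mean at most $3$. Hölder's inequality then bounds $\|W\|_2$ in terms of $k$ alone. Also,
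$$\mathbb E\big[\mathrm{err}(z+x)^2/W\big]\le20\sum_nP(n+x)\,\mathrm{err}(n+x)^2\le40\,\mathcal L_s.$$
Two applications of Cauchy–Schwarz bound the expectation in the lemma by $\|\psi\|_4\|W\|_2^{1/2}\sqrt{40\mathcal L_s}$. ∎

### A.2 Proof of Lemma 1

Let $y$ be any of the vectors $Z_1,\dots,Z_H,\tilde\beta_+$, and let $\bar y$ be the mean of its entries. The entries are independent and satisfy $\mathbb Ee^{ty_i}\le e^{Ct^2}$ for $|t|\le1$. For $\tilde\beta_+$, this uses $\sigma^2H\le1$. The variable $\sqrt d\,\bar y$ satisfies the same bound. Put $\Lambda=(\ln d)^2$. By Markov's inequality and a union bound, with probability $1-o(1)$ all these vectors obey
$$\|y\|_\infty\le\Lambda,\qquad|\bar y|\le\Lambda/\sqrt d.$$

Fix such an initialization. Given $w_1=i$ and $|w|=m$, the other letters are independent. So the conditional mean of $|y\cdot\gamma|$ is at most $\Lambda/m+|\bar y|+\Lambda/\sqrt m$. Since $\mathbb E|w|^{-1/2}\le p\sum_{m\le d}m^{-1/2}+d^{-1/2}\le4/\sqrt d$,
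$$\mathbb E\big[|y\cdot\gamma|\ \big|\ w_1=i\big]\le9\Lambda/\sqrt d.$$
Exchangeability of the letters gives $\mathbb E[\gamma_i\psi]=\frac1d\mathbb E[\psi\mid w_1=i]$ for any function $\psi$ of the counts. Therefore (2) yields
$$X_{hi}=2Z_{hi}\,\mathbb P(s\in w\mid w_1=i)+O(\Lambda^2/\sqrt d).$$
The probability equals $1$ for $i=s$ and $\frac{d-2}{2(d-1)}$ otherwise. ∎

### A.3 Proof of Proposition 1

Take $\alpha_h=\ln(1-ht)\,\mathbf e_s$ with $0<t<1/H$. With $\beta_h$ proportional to $\mathbf e_s$, head $h$ computes any multiple of $\gamma_s/(1-ht\gamma_s)$. As $t\to0$, the $j$-th finite difference of this expression in $h$, divided by $j!\,t^j$, converges uniformly to $\gamma_s^{j+1}$. So $f+1$ can uniformly approximate any given polynomial in $\gamma_s$ of degree at most $H$ without constant term.

Let $T_H$ be the Chebyshev polynomial, and consider the Fejér polynomial
$$\Phi(u)=\frac{1-T_H(1-2u)}{2H^2u}.$$
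It satisfies $\Phi(0)=1$ and $0\le\Phi(u)\le\min(1,1/(H^2u))$ on $(0,1]$. The predictor $1-2\Phi(\gamma_s)$ is exact on negative words. On a positive word, $\gamma_s\ge1/|w|$, so its loss is at most $2|w|/H^2$. Its risk is thus at most $2(d-1)/H^2$, and every small enough $t$ proves the claim. ∎

### A.4 Proof of Theorem 1

**Typical initializations.** Let $Q(x)=\mathbb P(Z_{11}>x)\sim c_\kappa x^{1-\kappa}e^{-x^\kappa/\kappa}$, and define $b$ by $Q(b)=1/d$. Then $b\sim(\kappa\ln d)^{1/\kappa}$, and $Q(tb)=d^{-t^\kappa+o(1)}$ for fixed $t>0$. Choose $\zeta\in(0,1/3)$ with $(1-3\zeta)^\kappa>1-\delta$.

Let $J_h^\pm=\{i:\pm Z_{hi}\ge1\}$. Let $v_h\in\mathbb R^d$ be the uniform distribution on $J_h^+$ minus the uniform distribution on $J_h^-$. Thus $\sum_iv_{hi}=0$ and $\|v_h\|_1=2$.

With probability $1-o(1)$, the conclusion of Lemma 1 holds together with the following four properties.

1. All $|Z_{hi}|$ are at most $2b$. Indeed, $2dHQ(2b)\to0$.
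2. Each head has at least $d^{\zeta/2}+1$ symbols with $Z_{hi}\ge(1-\zeta)b$. The expected number exceeds $d^\zeta$, so Chernoff's bound applies.
3. No symbol has $Z_{hi}\ge(1-3\zeta)b$ in two heads. Indeed, $dH^2Q((1-3\zeta)b)^2\to0$.
4. All $|J_h^\pm|$ are at least $Q(1)d/2$, and $|\sum_iv_{hi}\phi(Z_{gi})|\le\xi$ for all $g\ne h$ and all $1$-Lipschitz $\phi$.

In property 4, the sizes follow from Chernoff's bound. For the second claim, use the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990): the empirical distribution function of $N$ independent samples has uniform error above $t$ with probability at most $2e^{-2Nt^2}$. Condition on $Z_h$ and take $t=\ln d/\sqrt d$. A union bound shows that, for all $g\ne h$, the empirical distribution functions of $Z_g$ on $J_h^+$ and on $J_h^-$ differ by at most $2t$. By property 1, their $L^1$ distance is at most $8bt\le\xi$. Integration by parts gives the claim.

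These events do not depend on $s$, $\eta$ or $\mathcal B$. Fix an initialization satisfying them, a target $s$ that leads no head, and arbitrary $\eta$ and $\mathcal B$. From now on only $z$ is random. We may assume that $\mathcal L:=\mathcal L_s(\mathcal A',\mathcal B)\le1$. By Lemma 1,
$$|X_{hi}|\le5b,\qquad \pm X_{hi}\ge\tfrac12\ \text{ on }J_h^\pm,\qquad \Big|\sum_iv_{hi}\phi(X_{gi})\Big|\le4\xi\quad(g\ne h)\tag{4}$$
for all $1$-Lipschitz $\phi$. In the last bound, the doubled coordinate $s$ contributes only $O(b/d)$.

Put $\nu=\delta/100$. We distinguish two cases.

**Small steps: $\tau b\le\nu\ln d$.**

Fix a symbol $o\ne s$ and put $z'=z+9\mathbf e_o$. We use the length-preserving differences
$$\partial_i\psi(n)=\psi(n+\mathbf e_i-\mathbf e_o)-\psi(n).$$
A difference of order at most nine at $z'$ involves only points $z+x'$ with $x'\ge0$ and $|x'|=9$, so Lemma 2 applies to it.

For $x\in\mathbb Z_{\ge0}^d$ with $|x|\le9$, direct substitution gives
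$$F_h\Big(z'+\sum_ix_i(\mathbf e_i-\mathbf e_o)\Big)-F_h(z')=\frac{\ell_h\cdot x}{1+u_h\cdot x},\tag{5}$$
where
$$u_{hi}=\frac{a_{hi}-a_{ho}}{D_h(z')},\qquad \ell_{hi}=\frac{a_{hi}(\beta_{hi}-F_h(z'))-a_{ho}(\beta_{ho}-F_h(z'))}{D_h(z')}.$$

Let $K=e^{5\tau b}\le d^{5\nu}$ and $\mu=10b\tau K^2/d$. Then $\mu\le d^{-0.9}\le\xi$. We have $d/K\le D_h(z')\le3dK$, and the derivative of $t\mapsto e^{\tau t}$ lies in $[\tau/K,\tau K]$ on $[-5b,5b]$. So (4) gives
$$|u_{hi}|\le\mu,\qquad \frac{\mu}{30bK^4}\le\omega_h:=u_h\cdot v_h\le2\mu,\qquad|u_g\cdot v_h|\le\xi\mu\quad(g\ne h).\tag{6}$$

Let $M=\max_{h,i}|\ell_{hi}|$, and expand (5) as a geometric series. Ninth differences annihilate the terms of degree at most eight, so
$$|\partial_s^9f(z')|\le CHM\mu^8.\tag{7}$$
Third differences annihilate the terms of degree at most two and return the third derivative of the cubic term. Hence
$$\Theta_{ijl}:=\tfrac12\partial_i\partial_j\partial_lf(z')=\sum_g\big(\ell_{gi}u_{gj}u_{gl}+\ell_{gj}u_{gi}u_{gl}+\ell_{gl}u_{gi}u_{gj}\big)+O(HM\mu^3).$$

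We use this tensor to bound $M$. Put $E=\max_{i,j,l}|\Theta_{ijl}|$ and $E'=E+HM\mu^2\xi$. Multiply by $v_{hj}v_{hl}$ and sum over $j$ and $l$. By (6), each head $g\ne h$ contributes $O(M\mu^2\xi)$. Therefore
$$\big|\ell_{hi}\,\omega_h^2+2(\ell_h\cdot v_h)\,\omega_hu_{hi}\big|\le CE'\qquad\text{for all }h,i.$$
Multiplying by $v_{hi}$ and summing over $i$ gives $3|\ell_h\cdot v_h|\,\omega_h^2\le CE'$. Substituting back gives $|\ell_{hi}|\le CE'\mu/\omega_h^3$.

By (6), $C(\mu/\omega_h)^3\le C(30b)^3d^{60\nu}\le d^{0.7\delta}$. It follows that
$$M\le d^{0.7\delta}\big(\mu^{-2}E+H\xi M\big).$$
Since $d^{0.7\delta}H\xi\to0$, we obtain $M\le d\mu^{-2}E$. Then (7) gives
$$|\partial_s^9f(z')|\le Cd^{3/2}\mu^6E\le Cd^{-3.9}E.$$

Bound the maximum defining $E$ by a sum. Lemma 2, together with $|f|\le1+|\mathrm{err}|$ and $\mathcal L\le1$, gives $\mathbb E[E]\le Cd^3$. Thus $\mathbb E|\partial_s^9f(z')|=o(1)$.

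On the other hand, $|\partial_s^9\chi_s(z')|=2$ because $z'_s=0$. By Lemma 2 again,
$$2-o(1)\le\mathbb E|\partial_s^9\,\mathrm{err}(z')|\le C\sqrt{\mathcal L}.$$
So $\mathcal L\ge c$ in this case.

**Large steps: $\tau b>\nu\ln d$.**

Because $s$ leads no head, each head $h$ has a symbol $t_h\ne s$ with $a_{ht_h}=\max_ia_{hi}$. Let
$$S_h=\{i\ne s:Z_{hi}\ge(1-\zeta)b\}.$$
Property 2 gives $|S_h|\ge d^{\zeta/2}$, and Lemma 1 then gives $Z_{ht_h}\ge(1-\zeta)b-2\xi$. By property 3, $Z_{gt_h}<(1-3\zeta)b$ for $g\ne h$. Consequently
$$a_{gt_h}\le e^{-\tau\zeta b}a_{gi}\le d^{-\nu\zeta}a_{gi}\qquad(g\ne h,\ i\in S_g).\tag{8}$$

Let $\mathcal E$ be the event that $z$ contains a symbol of every $S_g$. Its probability is at least $1-H\exp(-d^{\zeta/2})\ge\frac12$. Fix $z\in\mathcal E$ and define
$$\lambda_{hi}=\frac{a_{hi}}{D_h(z)+a_{hi}},\qquad\lambda_h=\lambda_{ht_h}=\max_i\lambda_{hi}\ge\frac1{3d}.$$
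By (8), for $g\ne h$,
$$\frac{\lambda_{gt_h}}{\lambda_g}\le\frac{a_{gt_h}}{a_{gt_g}}+\frac{a_{gt_h}}{D_g(z)}\le2d^{-\nu\zeta}.\tag{9}$$

We now use the insertion differences $\Delta_i\psi(n)=\psi(n+\mathbf e_i)-\psi(n)$. Since
$$F_h(n+j\mathbf e_i)=\beta_{hi}+(F_h(n)-\beta_{hi})\frac{D_h(n)}{D_h(n)+ja_{hi}},$$
induction on $k\ge1$ gives
$$\Delta_i^kF_h(n)=(-1)^k\,(F_h(n)-\beta_{hi})\prod_{j=1}^k\frac{ja_{hi}}{D_h(n)+ja_{hi}}.\tag{10}$$
In particular, whenever $n\ge z$ coordinatewise,
$$|\Delta_i^kF_h(n)|\le k!\,\lambda_{hi}^{k-1}\,|\Delta_iF_h(n)|.\tag{11}$$

Fix the constant $k=1+\lceil5/(\nu\zeta)\rceil$. Let $I=\{s,t_1,\dots,t_H\}$ and $\mathcal N=\{z\}\cup\{z+\mathbf e_i:i\in I\}$. Define
$$N_h(n)=|\Delta_{t_h}^kF_h(n)|,\qquad N=\max_{h,\ n\in\mathcal N}N_h(n).$$

*Step 1: a head is controlled by its response to its favorite symbol.* For $n\in\mathcal N$, we have $D_h(n)\le D_h(z)+a_{ht_h}$. So for $i=t_h$, each factor of the product in (10) is at least $\lambda_h/2$. This gives $|F_h(n)-\beta_{ht_h}|\le(2/\lambda_h)^kN_h(n)$, and therefore
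$$|\Delta_iF_h(z)|\le(2/\lambda_h)^k\big(N_h(z)+N_h(z+\mathbf e_i)\big)\qquad(i\in I).\tag{12}$$
For $i,t\in I$ and $D=D_h(z)$, we also have
$$F_h(z+\mathbf e_i+\mathbf e_t)-F_h(z)=\frac{(D+a_{hi})\Delta_iF_h(z)+(D+a_{ht})\Delta_tF_h(z)}{D+a_{hi}+a_{ht}}.$$
Both coefficients lie in $[0,1]$. Together with (12), this yields
$$|\Delta_tF_h(n)|\le6(2/\lambda_h)^kN\qquad(t\in I,\ n\in\mathcal N).\tag{13}$$

*Step 2: the other heads cannot cancel this response.* For $g\ne h$ and $n\in\mathcal N$, combine (11), (13) and (9):
$$|\Delta_{t_h}^kF_g(n)|\le C\,(\lambda_{gt_h}/\lambda_g)^{k-1}\lambda_g^{-1}N\le Cd^{-4}N.$$
Inserting $t_h\ne s$ does not change the label, so $\Delta^k_{t_h}f=\Delta^k_{t_h}\mathrm{err}$. Put $E_h(n)=|\Delta_{t_h}^k\mathrm{err}(n)|$ and $E=\sum_h\sum_{n\in\mathcal N}E_h(n)$. Summing over $g\ne h$ gives $N_h(n)\le E_h(n)+d^{-3}N$. Taking the maximum shows that $N\le2E$, and so
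$$N_h(n)\le E_h(n)+2d^{-3}E.\tag{14}$$

*Step 3: differences in the target.* Apply (11) with order $k+2$ and $i=s$, followed by (12) and (14). Since $\lambda_{hs}\le\lambda_h$,
$$|\Delta_s^{k+2}F_h(z)|\le C\lambda_{hs}\big(E_h(z)+E_h(z+\mathbf e_s)+d^{-3}E\big).$$
We have $|\Delta_s^{k+2}\chi_s(z)|=2$. Hence, for every $z$,
$$2\cdot\mathbf 1_{\mathcal E}\le|\Delta_s^{k+2}\mathrm{err}(z)|+C\sum_h\lambda_{hs}\big(E_h(z)+E_h(z+\mathbf e_s)\big)+Cd^{-2}E.$$
The symbols $t_h$ do not depend on $z$, so Lemma 2 applies to every term. The sum $E$ has at most $H(H+2)\le d$ terms. Taking expectations gives
$$1\le C\sqrt{\mathcal L}\,\Big(1+\sum_h\|\lambda_{hs}\|_4\Big).$$

Finally, let $Y_h$ count the letters of $z$ whose logit in head $h$ is at least that of $s$. Then $\lambda_{hs}\le1/(1+Y_h)$. Given $|z|=m\ge d$, the variable $Y_h$ is $\mathrm{Bin}(m,r_h(s)/(d-1))$. Since $(1+Y_h)^{-4}\le24\prod_{j=1}^4(Y_h+j)^{-1}$, inequality (3) gives $\|\lambda_{hs}\|_4\le3/r_h(s)$. This proves the theorem. ∎

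### A.5 Proofs of Theorem 2 and Corollary 1

Take $\delta=(1/2-\theta)/2$, so that Theorem 1 applies to both statements. Define
$$r_h^-(s)=\#\{i\ne s:Z_{hi}\ge2Z_{hs}+4\xi\},\qquad r_h^+(s)=\#\{i\ne s:Z_{hi}\ge2Z_{hs}-4\xi\}.$$
These variables are independent across heads. On the event of Lemma 1, $r_h^-(s)\le r_h(s)\le r_h^+(s)$.

**Lemma 3 (Probability of a leading head).** *Write $H_\kappa=H_\kappa(d)$. For $s\ne s'$,*
$$\mathbb P(r_h^\pm(s)=0)\sim\frac1{H_\kappa},\qquad\mathbb E\frac1{1+r_h^-(s)}\le\frac C{H_\kappa},\qquad\mathbb P\big(r_h^-(s)=r_h^-(s')=0\big)\le\frac C{H_\kappa^2}.$$

*Proof.* Let $G(u)=Q(Q^{-1}(u)/2)$. The asymptotic formula for $Q$ gives $Q(t/2)\sim2^{\kappa-1}(c_\kappa t^{1-\kappa})^{1-\theta}Q(t)^\theta$ as $t\to\infty$. So, as $u\to0$,
$$G(u)\sim2^{\kappa-1}c_\kappa^{1-\theta}\big(\kappa\ln(1/u)\big)^{-(1-1/\kappa)(1-\theta)}u^\theta.$$
Thus $\Gamma(1+\theta)G(1/d)\sim1/H_\kappa$, and $G(t/d)/G(1/d)\to t^\theta$ for fixed $t>0$. Since $G$ is increasing and $\theta<1/2$, we also have
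$$G(t/d)\le CG(1/d)\max(1,t)^{1/2}\qquad(0<t<d).\tag{15}$$

Put $G_\pm(u)=Q(Q^{-1}(u)/2\pm2\xi)$. The hazard rate $-Q'(t)/Q(t)$ is $O(1+\max(t,0)^{\kappa-1})$. Hence $G_\pm(u)=(1+o(1))G(u)$ uniformly for $u\ge d^{-3}$.

For the first claim, let $V=Q(\max_{i\ne s}Z_{hi})$, which is the minimum of $d-1$ independent uniform variables. Then $\mathbb P(r_h^\pm(s)=0)=\mathbb E\,G_\pm(V)$. The event $V<d^{-3}$ has probability at most $d^{-2}$, which is negligible. The density of $dV$ tends to $e^{-t}$ and is at most $e^{-t/3}$. By (15) and dominated convergence,
$$\mathbb E\,G_\pm(V)\sim G(1/d)\int_0^\infty t^\theta e^{-t}\,dt\sim1/H_\kappa.$$

For the second claim, condition on $Z_{hs}$. Then $r_h^-(s)\sim\mathrm{Bin}(d-1,U)$ with $U=Q(2Z_{hs}+4\xi)$, and $\mathbb P(U<u)=G_-(u)$. By (3) and (15),
$$\mathbb E\frac1{1+r_h^-(s)}\le\mathbb E\min\Big(1,\frac1{dU}\Big)\le\frac1d+\int_{1/d}^1G_-\Big(\frac1{td}\Big)\,\mathrm dt\le CG(1/d).$$

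For the third claim, let $V'=Q(\max_{i\ne s,s'}Z_{hi})$. The event forces both $Z_{hs}$ and $Z_{hs'}$ to exceed $Q^{-1}(V')/2-2\xi$. Its probability is therefore at most
$$\mathbb E\,G_-(V')^2\le d^{-2}+CG(1/d)^2\,\mathbb E\max(1,dV')\le C/H_\kappa^2.\qquad∎$$

*Proof of Theorem 2.* By Lemma 3 and independence, the probability that $r_h^+(s)=0$ for some $h$ tends to $1-e^{-x}$. The same holds for $r_h^-(s)$. So $s$ leads some head with probability tending to $1-e^{-x}$. By (1) and Theorem 1, this event coincides with $\{\mathcal R_s=0\}$ outside an event of probability $o(1)$.

Let $c$ be the constant of Theorem 1, and put
$$c_0=c/4,\qquad W_s=\sum_h\frac1{1+r_h^-(s)}.$$
Work on the events of Lemma 1 and Theorem 1. If $0<\mathcal R_s<\varepsilon\le c_0$, then $s$ leads no head, and
$$2W_s\ge\sum_h\frac1{r_h(s)}\ge\sqrt{c/\varepsilon}-1\ge\tfrac12\sqrt{c/\varepsilon}.$$
Lemma 3 gives $\mathbb EW_s\le CH/H_\kappa$. Markov's inequality now proves the second assertion.

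Finally, if $r_h^+(s)=0$, Lemma 1 gives a logit gap of at least $2\tau\xi\ge\eta\sigma d^{-3/2}$ in head $h$. The last assertion follows from (1). ∎

*Proof of Corollary 1.* Suppose $y>1$. The probability that some $s$ has $r_h^+(s)>0$ in every head is at most $d^{1-y+o(1)}\to0$. So every target leads a head with probability $1-o(1)$.

Suppose $y<1$. Let $q=\mathbb P(r_1^-(s)=0)$, and let $T$ count the targets with $r_h^-(s)>0$ in every head. Then
$$\mathbb ET=d(1-q)^H=d^{1-y+o(1)}\to\infty.$$
By Lemma 3, two given targets are both counted with probability at most $(1-2q+Cq^2)^H$. This equals $(1+o(1))(1-q)^{2H}$ because $Hq^2\to0$. Chebyshev's inequality gives $T\ge1$ with probability $1-o(1)$, so some target leads no head.

Each $W_s$ is a sum of independent variables in $[0,1]$, so $\mathbb Ee^{W_s}\le e^{(e-1)\mathbb EW_s}\le d^C$. A union bound gives $\max_sW_s\le(C+2)\ln d$ with probability $1-o(1)$. Theorem 1 then gives $\max_s\mathcal R_s\ge c/(\ln d)^2$. ∎

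### A.6 Proof of Proposition 2

On the event of Lemma 1, every $i\ne s$ has $X_{hi}\le1+\xi$. So $s$ leads head $h$ whenever $Z_{hs}>\frac12+\xi$. These events are independent across heads, and each has probability $\frac14-\frac\xi2$. This proves the first claim. The second follows from a union bound over $s$, since $4\ln(4/3)>1$. ∎

### A.7 Proof of Proposition 3

After exchanging the two heads if necessary, we may assume that $v_s=1$. Since $\tilde\beta_+=0$, formula (2) gives
$$\alpha'_{1i}=2\eta\sum_j(v_i-v_j)\,\mathbb E\big[\mathbf 1\{s\in w\}\gamma_i\gamma_j\big].$$
This is nonpositive if $v_i=-1$. If $v_i=1$, it equals
$$4\eta\sum_{j:\,v_j=-1}\mathbb E\big[\mathbf 1\{s\in w\}\gamma_i\gamma_j\big].$$
For $i=s$ the indicator is redundant, and by symmetry each expectation equals $\mathbb E[\gamma_1\gamma_2]>0$. For $i\ne s$ each expectation is strictly smaller, because the word $ij$ has positive probability and omits $s$. Thus every target leads a head. There are finitely many targets, so (1) proves the claim. ∎

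### A.8 Proof of Proposition 4

For the lower bound, consider the one-letter word $i$. It has probability $\frac1{d(d-1)}$, and its prediction is $\tilde\beta_{+,i}-1$ for every choice of attention. The average over $s$ of $(\tilde\beta_{+,i}-2\cdot\mathbf 1\{s=i\})^2$ is at least the variance $4(d-1)/d^2$. Summing over $i$ shows that the average over $s$ of the best risk is at least
$$d\cdot\frac1{2d(d-1)}\cdot\frac{4(d-1)}{d^2}=\frac2{d^2}.$$

For the upper bound, use output weights $v$ and $-v$ in the first two heads and zero in the others. After exchanging these heads if necessary, $v_s=1$ and at most $2d/3$ entries of $v$ are positive. Take
$$\alpha_1=-tv+3t\,\mathbf e_s,\qquad\alpha_2=-tv.$$
On negative words the two heads cancel, so $f=-1$. On positive words, $F_1\to1$ as $t\to\infty$. Also $F_2\to1$ if the word contains a symbol with $v_i=-1$, and $F_2=-1$ otherwise.

The limiting loss is therefore $2$ on words that contain $s$ and only symbols with $v_i=1$, and it is zero elsewhere. Those words have probability at most
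$$\sum_{m\ge1}p\,\frac md\Big(\frac23\Big)^{m-1}=\frac9{d(d-1)}.$$
By bounded convergence, the limiting risk is at most $18/(d(d-1))\le27/d^2$. ∎
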